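# A Short Proof of the Last Iterate Risk Bound for SGD with Decaying Stepsize in Overparameterized Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Zou, Braverman, Gu and Kakade (2022a) bounded the excess risk of the last iterate of stochastic gradient descent (SGD) with tail geometrically decaying stepsize in terms of the spectrum of the data covariance. We give a short, self-contained proof of their upper bound. The level of the gradient noise is almost non-increasing in time, while the last iterate is most sensitive to late noise. Chebyshev's sum inequality therefore lets us replace the noise level by its time average, which the textbook SGD inequality controls. A counting argument then produces the effective dimension. The proof uses no operators on matrices, no separate bias and variance processes, and no phase-by-phase recursion. It keeps the original variance constant and needs no logarithm in the stepsize condition or in the bias bound.

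## 1 Introduction

Models with more parameters than training examples are commonly fitted by running SGD, cutting the stepsize by a fixed factor at regular intervals, and returning the final weights. Linear regression is the basic test case for explaining why this works. Ge et al. (2019) analyzed it in finite dimension. Wu et al. (2022a, Theorem 4.1) then replaced the ambient dimension by an *effective dimension*, determined by the covariance spectrum and the schedule. Bounds of this type now underlie work on scaling laws (Lin et al., 2024) and on comparisons between estimators (Wu et al., 2025).

The original proof is long. It splits SGD into a bias process and a variance process and follows their covariance matrices. The main difficulty is that the gradient noise depends on the current risk, so errors feed back into later steps. To handle this, the proof derives a decay rate for every bias iterate within a phase, turns it into a matrix bound, and carries that bound across phases.

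We show that no decay rate for the intermediate iterates is needed. It suffices that the noise level never exceeds twice any of its earlier values.

**Contributions.** We reprove the upper bound of Wu et al. (2022a) in full, including misspecified noise, infinite dimension and an initial phase of any length (Theorem 4.1). Two steps make the proof short. First, Chebyshev's sum inequality reduces the last iterate to a time average, for any bounded schedule (Theorem 4.2). Second, under geometric decay with phases of length $K$, no sample receives weight more than $2/K$ in the last iterate, because the weights sum to at most one and the next $K$ weights are at least half as large. The contribution is the argument. That the logarithms can be removed is due to Wu et al. (2022b).

**Notation.** We write $\|v\|_A^2=v^\top Av$ for positive semi-definite (PSD) $A$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Logarithms are to base $2$, and empty products equal $1$.

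## 2 Related Work

**Problem-Dependent Bounds for the Last Iterate.** The closest works are Wu et al. (2022a, 2022b). Both build on the bias-variance and operator analysis of Bach and Moulines (2013), Jain et al. (2017), Ge et al. (2019) and Zou et al. (2021). Wu et al. (2022b) treat covariate shift. As a corollary they obtain a bound without the extra logarithms for schedules with no initial constant phase, and they note that their techniques extend to schedules with one. Under a weaker moment condition, Varre et al. (2021) and Dereziński and Dong (2026) give last iterate rates for noiseless problems with constant stepsize.

**Scalar Analyses of SGD.** Tracking only the second moments along eigenvectors, as we do in Appendix A, is an established device (Varre et al., 2021). Meterez et al. (2025) use it to simplify the analysis of *averaged*, constant-stepsize SGD. Li et al. (2025, 2026) use such recursions to study general schedules under power-law conditions.

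**Origins of the Ingredients.** Lemma B.1 is a restart argument. Jahn et al. (2026, Proposition 4) prove a bound of the same kind for constant-stepsize SGD on a fixed design. Started at the optimum, it corresponds to the crude variance bound of Jain et al. (2017) and Ge et al. (2019). Lemma B.2 is the standard comparator inequality (Zinkevich, 2003; Zhang, 2004). Viewing stepsize decay as a form of averaging is also familiar (Sandler et al., 2023). We have not found the Chebyshev reduction or the counting argument in earlier proofs of this bound.

## 3 Problem Setup and Preliminaries

**Linear Regression.** Let $x$ be a random vector in a separable Hilbert space and $y$ a square-integrable response. The risk is $L(w)=\frac12\mathbb E(y-\langle w,x\rangle)^2$.

**SGD.** Given a fixed $w_0$ and independent copies $(x_t,y_t)$ of $(x,y)$, set
$$
w_t=w_{t-1}-\gamma_t g_t,\qquad g_t=(\langle w_{t-1},x_t\rangle-y_t)\,x_t,\qquad t=1,\dots,N.
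$$
For an integer $0\le s\le N-2$, the *tail geometrically decaying stepsize* is
$$
\gamma_t=\gamma_0\,2^{-\lfloor \max\{t-s,\,0\}/K\rfloor},\qquad K=\Big\lceil\frac{N-s}{\log(N-s)}\Big\rceil. \tag{1}
$$

The assumptions are those of Wu et al. (2022a, Theorem 4.1).

**Assumption 3.1 (Regularity).** The covariance $H=\mathbb E[xx^\top]$ is positive definite with finite trace, and $L$ has a minimizer $w^*$.

**Assumption 3.2 (Fourth moment).** For some constant $\alpha$ and all PSD $A$, we have $\mathbb E[xx^\top Axx^\top]\preceq\alpha\operatorname{tr}(HA)H$.

**Assumption 3.3 (Noise).** The residual $\xi=y-\langle w^*,x\rangle$ satisfies $\mathbb E[\xi^2xx^\top]\preceq\sigma^2H$.

Jensen's inequality forces $\alpha\ge1$. Optimality of $w^*$ gives $\mathbb E[\xi x]=0$, and hence $L(w)-L(w^*)=\frac12\|w-w^*\|_H^2$.

**Additional Notation.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $H$, with orthonormal eigenvectors $v_i$. Put $H_{k:l}=\sum_{k<i\le l}\lambda_iv_iv_i^\top$ and $I_{k:l}=\sum_{k<i\le l}v_iv_i^\top$. We also write
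$$
\eta_t=w_t-w^*,\qquad R_t=\mathbb E[L(w_t)-L(w^*)],\qquad \Gamma=\sum_{t=1}^N\gamma_t,\qquad \theta=\tfrac32\alpha\gamma_0\operatorname{tr}(H).
$$
Unless a range is given, sums and maxima over $t$ run over $1\le t\le N$.

## 4 Main Results

### 4.1 An Upper Bound

**Theorem 4.1 (Geometric decay).** *Let Assumptions 3.1–3.3 hold, and use the stepsizes (1) with $0<\gamma_0\le1/(3\alpha\operatorname{tr}(H))$. For any indices $0\le k^*\le k^\dagger$, put*
$$
D_{\rm eff}=k^*+\gamma_0K\sum_{k^*<i\le k^\dagger}\lambda_i+\gamma_0^2K(s+K)\sum_{i>k^\dagger}\lambda_i^2 .
$$
*Then $\mathbb E[L(w_N)-L(w^*)]\le\mathrm{Bias}+\mathrm{Variance}$, where*
$$
\begin{aligned}
\mathrm{Bias}&=\frac94\left(\frac{\|(I-\gamma_0H)^{s+K}\eta_0\|^2_{I_{0:k^*}}}{\gamma_0K}+\|(I-\gamma_0H)^{s+K}\eta_0\|^2_{H_{k^*:\infty}}\right)\\
&\quad+12\alpha\left(\frac{\|\eta_0\|^2_{I_{0:k^\dagger}}}{\gamma_0(s+K)}+\|\eta_0\|^2_{H_{k^\dagger:\infty}}\right)\frac{D_{\rm eff}}K,\\[4pt]
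\mathrm{Variance}&=\frac{8\sigma^2}{1-\alpha\gamma_0\operatorname{tr}(H)}\cdot\frac{D_{\rm eff}}K .
\end{aligned}
$$
*The bound is smallest at $k^*=\#\{i:\lambda_i\ge1/(\gamma_0K)\}$ and $k^\dagger=\#\{i:\lambda_i\ge1/(\gamma_0(s+K))\}$.*

**Comparison with the Original Bound.** Wu et al. (2022a) assume $\gamma_0<1/(3\alpha\operatorname{tr}(H)\log(s+K))$, and their second bias term carries a factor $\log(s+K)$. Since $s+K\ge2$, their theorem follows from ours. Their main statement absorbs $\alpha$ into the implied constant, while their Appendix C.3 displays the coefficient $108e\,\alpha\log(s+K)$, where we have $12\alpha$. Our Appendix C shows that the dependence on $\alpha$ cannot be dropped.

### 4.2 A Bound for General Stepsizes

Theorem 4.1 follows from a bound that does not use the form of the schedule. For an eigenvalue $\lambda$, define
$$
P_t(\lambda)=\prod_{j=t+1}^N(1-\gamma_j\lambda),\qquad a_t(\lambda)=\gamma_t\lambda P_t(\lambda)=P_t(\lambda)-P_{t-1}(\lambda).
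$$
One can think of $a_t(\lambda)$ as the weight of sample $t$ in the last iterate along that eigendirection.

**Theorem 4.2 (General stepsizes).** *Let Assumptions 3.1–3.3 hold, and take any deterministic stepsizes $0<\gamma_t\le\gamma_0$ with $\theta<1$. For any vector $u$, put $B(u)=L(u)-L(w^*)+\|w_0-u\|^2/(2\Gamma)$. Then*
$$
R_N\le\frac12\|P_0(H)\eta_0\|_H^2+\frac{3(\sigma^2+\alpha B(u))}{2(1-\theta)^2}\sum_i\Big(\max_ta_t(\lambda_i)\Big)\Big(\sum_ta_t(\lambda_i)\Big).
$$

The first term is the excess risk of gradient descent on $L$ with the same stepsizes.

## 5 Overview of the Proof Techniques

The complete proof is in Appendices A and B and relies on no outside result.

**From the Last Iterate to a Time Average.** The gradient at step $t$ has second moment at most $\nu_tH$, where $\nu_t=3(\sigma^2+\alpha R_{t-1})$. Along each eigendirection, this noise adds at most $\frac12\sum_ta_t^2\nu_t$ to the final risk. After factoring out $\max_ta_t$, it remains to bound $\sum_t\gamma_tP_t\nu_t$. Here $P_t$ increases and $\nu_t$ almost decreases. By Chebyshev's sum inequality, replacing $\nu_t$ by its average costs only a constant factor.

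**From the Schedule to the Effective Dimension.** Under (1), the weights satisfy
$$
\max_ta_t\le\min\{2/K,\ \gamma_0\lambda\},\qquad \sum_ta_t\le\min\{1,\ 2\gamma_0(s+K)\lambda\}.
$$
Multiplying these bounds gives the three parts of $D_{\rm eff}$.

The table shows what replaces each part of the original proof.

| Task | Wu et al. (2022a) | This paper |
|---|---|---|
| Describe the dynamics | Two matrix recursions with fourth-order operators | One scalar inequality, (3) |
| Control label noise feedback | Uniform matrix bound on the variance iterates | Lemmas B.1 and B.2 |
| Control initial error feedback | Self-bounding harmonic convolution, then two splittings of time | The same two lemmas |
| Reach the last iterate | Separate estimates for the first, second and later phases | Chebyshev's sum inequality |
| Use the schedule | Dyadic estimate of a sum of products | Counting $K$ weights |

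## 6 Concluding Remarks

The last iterate bound rests on three facts: the noise level almost decreases, its time average is small, and geometric decay gives no sample much weight. Only the third depends on the schedule, so Theorem 4.2 applies to another schedule once its weights are bounded. We have not revisited the lower bounds of Wu et al. (2022a) or their comparison with polynomial decay.

## References

- F. Bach and E. Moulines (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*.
- M. Dereziński and X. Dong (2026). How AI settled the complexity of the oldest SGD algorithm. arXiv:2606.29593.
- R. Ge, S. M. Kakade, R. Kidambi and P. Netrapalli (2019). The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. arXiv:1904.12838.
- T. Jahn, L. Pillaud-Vivien and A. Schertzer (2026). Minimax-optimal early stopping for SGD via the discrepancy principle. arXiv:2609.11273.
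- P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, V. K. Pillutla and A. Sidford (2017). A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). *FSTTCS*.
- B. Li, F. Chen, Z. Huang, L. Wang and L. Wu (2025). Functional scaling laws in kernel regression: Loss dynamics and learning rate schedules. arXiv:2509.19189.
- B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng and L. Wu (2026). Optimal learning rate schedules under functional scaling laws: Power decay and warmup-stable-decay. arXiv:2602.06797.
- L. Lin, J. Wu, S. M. Kakade, P. L. Bartlett and J. D. Lee (2024). Scaling laws in linear regression: Compute, parameters, and data. arXiv:2406.08466.
- A. Meterez, D. Morwani, C.-A. Oncescu, J. Wu, C. Pehlevan and S. Kakade (2025). A simplified analysis of SGD for linear regression with weight averaging. arXiv:2506.15535.
- M. Sandler, A. Zhmoginov, M. Vladymyrov and N. Miller (2023). Training trajectories, mini-batch losses and the curious role of the learning rate. arXiv preprint.
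- A. Varre, L. Pillaud-Vivien and N. Flammarion (2021). Last iterate convergence of SGD for least-squares in the interpolation regime. arXiv:2102.03183.
- J. Wu, D. Zou, V. Braverman, Q. Gu and S. M. Kakade (2022a). Last iterate risk bounds of SGD with decaying stepsize for overparameterized linear regression. *ICML*. arXiv:2110.06198.
- J. Wu, D. Zou, V. Braverman, Q. Gu and S. M. Kakade (2022b). The power and limitation of pretraining-finetuning for linear regression under covariate shift. arXiv:2208.01857.
- J. Wu, P. L. Bartlett, S. M. Kakade, J. D. Lee and B. Yu (2025). Risk comparisons in linear regression: Implicit regularization dominates explicit regularization. arXiv:2509.17251.
- T. Zhang (2004). Solving large scale linear prediction problems using stochastic gradient descent algorithms. *ICML*.
- Q. Zhao, X. Li and Q. Gu (2026). Settling the burn-in gap: Sharp risk bounds for tail-averaged SGD in linear regression. arXiv:2611.13383.
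- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
- D. Zou, J. Wu, V. Braverman, Q. Gu and S. M. Kakade (2021). Benign overfitting of constant-stepsize SGD for linear regression. arXiv:2103.12692.

## A Preliminaries

Assume the hypotheses of Theorem 4.2, so that $0<\gamma_t\lambda_i<1$. Define the *noise level*
$$
\nu_t=3(\sigma^2+\alpha R_{t-1}).
$$
With $\xi_t=y_t-\langle w^*,x_t\rangle$, the stochastic gradient is $g_t=(\langle\eta_{t-1},x_t\rangle-\xi_t)x_t$. Its mean given the past is $H\eta_{t-1}=\nabla L(w_{t-1})$.

Use $(p-q)^2\le\frac32p^2+3q^2$, then Assumption 3.2 conditionally on the past with $A=\eta_{t-1}\eta_{t-1}^\top$, and Assumption 3.3. This gives
$$
\mathbb E[g_tg_t^\top]\preceq\Big(\tfrac32\alpha\,\mathbb E\|\eta_{t-1}\|_H^2+3\sigma^2\Big)H=\nu_tH. \tag{2}
$$
In particular, all iterates have finite second moments, by induction on $t$.

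Let $m_{t,i}=\mathbb E\langle v_i,\eta_t\rangle^2$, so that $R_t=\frac12\sum_i\lambda_im_{t,i}$. Given the past, $\langle v_i,\eta_t\rangle$ has mean $(1-\gamma_t\lambda_i)\langle v_i,\eta_{t-1}\rangle$, and its variance is at most the second moment of $\gamma_t\langle v_i,g_t\rangle$. Hence (2) yields
$$
m_{t,i}\le(1-\gamma_t\lambda_i)^2m_{t-1,i}+\gamma_t^2\lambda_i\nu_t. \tag{3}
$$

## B Proof of the Upper Bound

### B.1 The Noise Level

**Lemma B.1 (The noise level almost decreases).** *Let $\nu_t^*=\max_{t\le j\le N}\nu_j$. Then $\nu_t^*\le\nu_t/(1-\theta)$.*

*Proof.* By (3),
$$
m_{j,i}\le(1-\gamma_j\lambda_i)\,m_{j-1,i}+\gamma_j\lambda_i\cdot\gamma_0\nu_j\le\max\{m_{j-1,i},\ \gamma_0\nu_j\}.
$$
Iterating gives $m_{j-1,i}\le m_{t-1,i}+\gamma_0\nu_t^*$ for $t\le j\le N$. Multiply by $\frac32\alpha\lambda_i$, sum over $i$, and add $3\sigma^2$ to get $\nu_j\le\nu_t+\theta\nu_t^*$. Now maximize over $j$. ∎

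**Lemma B.2 (The average noise level).** *Let $\bar\nu=\frac1\Gamma\sum_t\gamma_t\nu_t$. Then $\bar\nu\le3(\sigma^2+\alpha B(u))/(1-\theta)$ for every $u$.*

*Proof.* Expand the square, and use convexity of $L$ and the trace of (2):
$$
\mathbb E\|w_t-u\|^2\le\mathbb E\|w_{t-1}-u\|^2-2\gamma_t\,\mathbb E[L(w_{t-1})-L(u)]+\gamma_t\gamma_0\operatorname{tr}(H)\,\nu_t.
$$
Summing over $t$ and dividing by $2\Gamma$ gives
$$
\frac1\Gamma\sum_t\gamma_tR_{t-1}\le B(u)+\frac12\gamma_0\operatorname{tr}(H)\,\bar\nu.
$$
Multiply by $3\alpha$ and add $3\sigma^2$ to get $\bar\nu\le3(\sigma^2+\alpha B(u))+\theta\bar\nu$. ∎

### B.2 Proof of Theorem 4.2

Fix $i$, and write $P_t=P_t(\lambda_i)$ and $a_t=a_t(\lambda_i)$. Unrolling (3) gives
$$
\lambda_im_{N,i}\le\lambda_iP_0^2m_{0,i}+\sum_ta_t^2\nu_t\le\lambda_iP_0^2m_{0,i}+\Big(\max_ta_t\Big)\sum_ta_t\nu_t^*. \tag{4}
$$
The sequence $P_t$ is non-decreasing and $\nu_t^*$ is non-increasing, so
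$$
\sum_{t,j=1}^N\gamma_t\gamma_j(P_t-P_j)(\nu_t^*-\nu_j^*)\le0.
$$
This is Chebyshev's sum inequality. Expand it, multiply by $\lambda_i/(2\Gamma)$, and then apply Lemmas B.1 and B.2:
$$
\sum_ta_t\nu_t^*\le\Big(\sum_ta_t\Big)\cdot\frac1\Gamma\sum_t\gamma_t\nu_t^*\le\Big(\sum_ta_t\Big)\cdot\frac{3(\sigma^2+\alpha B(u))}{(1-\theta)^2}.
$$
Substitute this into (4), sum over $i$, and divide by $2$. ∎

### B.3 The Weights under Geometric Decay

**Lemma B.3 (No weight is large).** *For the stepsizes (1) and $0<\gamma_0\lambda\le1/3$,*
$$
\sum_ta_t(\lambda)\le\min\{1,\ \lambda\Gamma\},\qquad \max_ta_t(\lambda)\le\min\{2/K,\ \gamma_0\lambda\}.
$$

*Proof.* We have $a_t\le\gamma_t\lambda$, and $\sum_ta_t$ telescopes to $1-P_0\le1$. It remains to show $a_t\le2/K$. Note that the stepsize halves at most once in $K$ steps.

If $t+K\le N$, then each of $a_{t+1},\dots,a_{t+K}$ is at least $a_t/2$, because $P_j$ is non-decreasing in $j$. Hence $Ka_t/2\le1$.

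If $t+K>N$, then $a_t\le2\gamma_N\lambda$, so it suffices to check that $\gamma_N\le3\gamma_0/K$. Put $n=N-s$. For $n\le7$ this holds because $K\le3$. For $n\ge8$ we have $K<n/3+1\le n/2$, and so
$$
n>(K-1)\log n\ge(K-1)(1+\log K)\ge K\log K.
$$
Therefore $\gamma_N\le2\gamma_0\,2^{-n/K}\le2\gamma_0/K$. ∎

### B.4 Proof of Theorem 4.1

The stepsize condition gives $\theta\le1/2$ and $\gamma_0\lambda_i\le1/3$. Also $2\le K\le N-s$. The stepsize equals $\gamma_0$ up to time $T=s+K-1$, and each later phase has at most $K$ steps. Hence
$$
\tfrac12\gamma_0(s+K)\le\Gamma\le2\gamma_0(s+K).
$$
We now bound each quantity in Theorem 4.2.

*The weights.* By Lemma B.3,
$$
\sum_i\Big(\max_ta_t(\lambda_i)\Big)\Big(\sum_ta_t(\lambda_i)\Big)\le2\sum_i\min\Big\{\frac1K,\ \gamma_0\lambda_i,\ \gamma_0^2(s+K)\lambda_i^2\Big\}\le\frac{2D_{\rm eff}}K.
$$

*The gradient descent term.* We have $P_0=(1-\gamma_0\lambda)^TP_T$ and $\lambda P_T^2\le\lambda P_T=a_T/\gamma_0$. Since $(1-\gamma_0\lambda)^{-2}\le9/4$, Lemma B.3 gives
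$$
\frac12\lambda P_0(\lambda)^2\le\frac94(1-\gamma_0\lambda)^{2(s+K)}\min\Big\{\frac1{\gamma_0K},\ \lambda\Big\}.
$$
Set $\lambda=\lambda_i$, multiply by $\langle v_i,\eta_0\rangle^2$, and sum over $i$. This bounds $\frac12\|P_0(H)\eta_0\|_H^2$ by the first line of $\mathrm{Bias}$.

*The comparator.* Take $u=w^*+I_{k^\dagger:\infty}\eta_0$. Then
$$
B(u)=\frac{\|\eta_0\|^2_{I_{0:k^\dagger}}}{2\Gamma}+\frac12\|\eta_0\|^2_{H_{k^\dagger:\infty}}\le\frac{\|\eta_0\|^2_{I_{0:k^\dagger}}}{\gamma_0(s+K)}+\|\eta_0\|^2_{H_{k^\dagger:\infty}}.
$$

*The constant.* Put $\rho=\alpha\gamma_0\operatorname{tr}(H)\le1/3$. Then $1-\theta=1-\frac32\rho$ is at least $\frac12$ and at least $\frac34(1-\rho)$. Hence
$$
\frac3{(1-\theta)^2}\le\frac8{1-\rho}\le12.
$$

Substituting these four estimates into Theorem 4.2 proves the bound. Finally, the stated $k^*$ and $k^\dagger$ select the smallest available coefficient for every $i$, both in $D_{\rm eff}$ and in the two brackets of $\mathrm{Bias}$. They therefore minimize the bound. ∎

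## C The Dependence on $\alpha$

This appendix is not used in the proof. It shows that the constant in the original bias bound must depend on $\alpha$. The example is a heavy-tailed variant of the two-dimensional one of Zhao et al. (2026, Proposition 4.7).

Take $s=0$ and $N$ large, and set
$$
\alpha=\sqrt K,\qquad\gamma_0=\frac1{7\alpha\log K},\qquad\lambda_2=\frac1{\gamma_0K},\qquad x=\sqrt{\alpha/2}\;b\,\big(\epsilon_1,\sqrt{\lambda_2}\,\epsilon_2\big).
$$
Here $b\sim\mathrm{Bernoulli}(2/\alpha)$ and the uniform signs $\epsilon_1,\epsilon_2$ are independent. Then $H=\operatorname{diag}(1,\lambda_2)$ and $\|H^{-1/2}x\|^2\le\alpha$, so Assumption 3.2 holds. The original stepsize condition holds because $\operatorname{tr}(H)\le2$. Let $\xi=0$ and $\eta_0=v_1$.

Given $\eta_{t-1}=(p,q)$, the variance of $\langle v_2,g_t\rangle$ is
$$
\tfrac\alpha2\lambda_2(p^2+\lambda_2q^2)-\lambda_2^2q^2\ge\tfrac\alpha2\lambda_2p^2.
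$$
Jensen's inequality gives $\mathbb Ep^2\ge(1-\gamma_0)^{2(t-1)}$. Also $P_t(\lambda_2)\ge e^{-2\lambda_2\Gamma}\ge e^{-4}$. Unrolling the second coordinate and using $\gamma_0K\to\infty$, we get
$$
R_N\gtrsim\alpha\lambda_2^2\gamma_0^2\sum_{t=1}^{K-1}(1-\gamma_0)^{2(t-1)}\gtrsim\frac{\alpha}{\gamma_0K^2}.
$$
With $k^*=k^\dagger=2$ and a constant independent of $\alpha$, the original bound would be $O(\log K/(\gamma_0K^2))$. This is impossible, since $\alpha/\log K\to\infty$.
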